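# The exact price of conservative false discovery rate estimation in the separate target-decoy search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Motivation:** He et al. (2015) proved that the concatenated target-decoy search (TDS) estimates the false discovery rate (FDR) conservatively, and left the corresponding question for the separate TDS open. It has not been known how accurate a conservative estimate from a separate search can be when scores are not calibrated.

**Result:** We consider a fixed score threshold, $n$ independent spectra and $r$ decoy databases. For each spectrum, the best incorrect target score and the decoy scores are independent draws from an unknown, spectrum-specific continuous distribution, and are independent of the correct score. We prove that the FDR of the separate TDS is not identifiable for any finite $r$. The smallest worst-case factor by which a conservative estimate exceeds the FDR in expectation is exactly $1+1/r^2$, for every $n$, and an explicit estimate attains it. When at least half of the spectra are certain to pass the threshold, the minimax root mean squared error is of order $n^{-1/2}+r^{-2}+(r\log n)^{-1}$.

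## 1 INTRODUCTION

A database search assigns to each tandem mass spectrum its best-scoring peptide. The reliability of the assignments above a score threshold is summarized by their FDR, which is usually assessed with decoy databases (Elias and Gygi, 2007). In the concatenated TDS, a target match is discarded when a decoy match to the same spectrum beats it. In the separate TDS, every target match above the threshold is reported, and the decoys serve only for estimation (Käll, et al., 2008).

The concatenated mode is well understood. He et al. (2015) proved that the ratio of decoy to target identifications is conservative, meaning that its expectation is at least the FDR. They and Barber and Candès (2015) showed that adding one to the decoy count gives FDR control, and Rajchert and Keich (2023) sharpened the result of He et al. that this correction is needed. Later work uses several decoys per spectrum or hypothesis (Keich and Noble, 2017; Emery, et al., 2020; Lee, et al., 2026), again for lists that have been filtered by competition.

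Less is known about the separate mode, which He et al. posed as an open problem. Navarro and Vázquez (2009) proposed an estimate that compares the target and decoy scores of each spectrum. Keich et al. (2015) showed that the standard separate-search estimates are biased, some of them optimistically, and introduced the mix-max estimate. Mix-max requires calibrated scores, that is, one distribution of incorrect scores shared by all spectra. We know of no earlier bound on what an arbitrary estimate can achieve without calibration.

In this work, we determine this limit in a model with independent spectra and independent incorrect scores. We construct pairs of populations of spectra that produce exactly the same distribution of observed scores, while the ratio of their FDRs is arbitrarily close to $1+1/r^2$. We give a conservative estimate that loses no more than this factor. We also find the exact factor under a stronger and under a weaker assumption, and the finite-sample minimax error for lists that contain at least half of the spectra. Finally, we derive a limit on the power of FDR control by score thresholds.

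## 2 THEORETICAL ANALYSIS

### 2.1 FDR of the separate search

For spectrum $i$, let $X_i$ be the score of its correct match, with $X_i=-\infty$ if the peptide is absent from the database. Let $Y_i$ be its best incorrect target score, and let $Z_{i1},\dots,Z_{ir}$ be its best scores in $r\ge1$ decoy databases. We observe the decoy scores and $W_i=\max\{X_i,Y_i\}$. The identification is incorrect when $Y_i>X_i$. This description follows He et al. (2015, Section 2.1) and Keich et al. (2015). We assume the following.

- **(A1)** Different spectra are independent.
- **(A2)** The scores $Y_i,Z_{i1},\dots,Z_{ir}$ are independent, have a common continuous distribution function $F_i$, and are independent of $X_i$.

The *type* of spectrum $i$ consists of $F_i$ and the distribution of $X_i$, both unknown. An *instance* is a list of $n$ types.

Fix a threshold $t$. Let $N_{tar}$ count the spectra with $W_i\ge t$, and let $N_{inc}$ count the incorrect ones among them. Then $FDR=E[N_{inc}/\max\{N_{tar},1\}]$. For $0<\rho\le1$, let $\mathcal M(\rho)$ be the set of instances with $1-F_i(t)\le\rho$ for all $i$. Thus $\mathcal M(1)$ is the whole model, and a smaller $\rho$ expresses partial knowledge of calibration.

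An *estimate* is any real function of the observed scores that is integrable under every instance considered. We call it *$\lambda$-conservative* on a set of instances if, on each of them,

$$FDR\le E[\widehat{FDR}]\le\lambda\,FDR. \tag{1}$$

The customary formula for $r=1$ is $\pi_0N_{dec}/N_{tar}$, where $N_{dec}$ counts the decoy scores that reach $t$ and $\pi_0$ is the proportion of incorrect target identifications. It violates Eq. (1) even if $\pi_0$ is known. Indeed, if every $F_i$ is uniform on $(0,1)$ and $X_i=t=1-\epsilon$, the FDR is $\epsilon$ and the formula has expectation $\epsilon^2$. Optimism of this kind was pointed out by Keich et al. (2015). Replacing $\pi_0$ by 1 fails in the other direction: with $X_i=2$ and $t=0$, the estimate is 1 and the FDR is 0.

### 2.2 FDR estimation

Let $T_r$ be the Chebyshev polynomial with $T_r(\cos\phi)=\cos r\phi$. Define

$$\Lambda=T_r\!\left(\tfrac2\rho-1\right)+\tfrac2\rho\,T_r'\!\left(\tfrac2\rho-1\right),\qquad \lambda^*(r,\rho)=\frac{\Lambda+1}{\Lambda-1}. \tag{2}$$

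We have $\Lambda>1$. Since $T_r(1)=1$ and $T_r'(1)=r^2$, the unrestricted model has $\lambda^*(r,1)=1+1/r^2$.

Let $J_i$ be the number of decoy scores of spectrum $i$ that exceed $\max\{W_i,t\}$. Let $N_{-i}$ be the number of other spectra whose target scores reach $t$. For weights $g(0),\dots,g(r)$, consider

$$\widehat{FDR}_g=\sum_{i=1}^n\frac{g(J_i)}{1+N_{-i}}. \tag{3}$$

*Theorem 1 (Separate Estimation Theorem). Under (A1) and (A2), there are weights $g$, depending only on $r$ and $\rho$, for which Eq. (3) is $\lambda^*(r,\rho)$-conservative on $\mathcal M(\rho)$ for every $n$.*

Proof. Given $X_i$, spectrum $i$ is incorrect and passes the threshold with probability $u_i=1-F_i(\max\{X_i,t\})\le\rho$. The variable $U=1-F_i(Y_i)$ is uniform. Given $X_i$ and $Y_i$, the count $J_i$ is binomial with parameters $r$ and $\min\{u_i,U\}$. Hence $E[g(J_i)\mid X_i]=Q(u_i)$, where

$$Q(u)=(1-u)P(u)+\int_0^uP(w)\,dw,\qquad P(w)=\sum_{j=0}^rg(j)\binom rjw^j(1-w)^{r-j}. \tag{4}$$

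Equivalently,

$$Q(0)=P(0),\qquad Q'(u)=(1-u)P'(u). \tag{5}$$

Every polynomial $P$ of degree at most $r$ comes from exactly one $g$. So the attainable functions $Q$ are precisely the polynomials of degree at most $r+1$ with $Q'(1)=0$.

We now use the standard leave-one-out argument. When spectrum $i$ passes, $N_{tar}=1+N_{-i}$. With $a_i=E[1/(1+N_{-i})]$, (A1) therefore gives

$$FDR=\sum_ia_iE[u_i],\qquad E[\widehat{FDR}_g]=\sum_ia_iE[Q(u_i)]. \tag{6}$$

Choose

$$Q(u)=u\,\frac{\Lambda-T_r(2u/\rho-1)}{\Lambda-1}. \tag{7}$$

By Eq. (2), $Q'(1)=0$, so Eq. (4) and Eq. (5) determine $g$. Since $|T_r|\le1$ on $[-1,1]$, we have $u\le Q(u)\le\lambda^*u$ on $[0,\rho]$. Eq. (6) completes the proof. ■

A concatenated search needs no such factor. There, a passing decoy identification is $r$ times as likely as a passing incorrect target identification. The same leave-one-out argument then shows that $N_{dec}/[r(N_{tar}+1)]$, computed after competition, is exactly unbiased.

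Eq. (3) uses only comparisons between scores, so one might hope to improve it by using their numerical values or by learning from many spectra. Our main result rules this out. A *population* $\Pi$ is a probability distribution on finitely many types, and its *error rate* $e(\Pi)$ is $P(Y>X)$ for a spectrum drawn from it. If all its types have $W>t$ almost surely, then $n$ independently drawn spectra have average FDR $e(\Pi)$.

*Theorem 2 (Optimal Separate Estimation Theorem). Assume (A1) and (A2), and let $1\le\lambda<\lambda^*(r,\rho)$. There are populations $\Pi_+$ and $\Pi_-$, all of whose types satisfy $1-F(t)\le\rho$ and $W>t$ almost surely, such that $(W,Z_1,\dots,Z_r)$ has exactly the same distribution under both and*

$$e(\Pi_+)>\lambda\,e(\Pi_-)>0.$$

*Consequently, for every $n$, no estimate is $\lambda$-conservative on $\mathcal M(\rho)$.*

The populations are constructed in Supplementary Information, Section 1. To obtain the last assertion, draw the $n$ types independently from either population. Any estimate has the same expectation in both cases. Averaging Eq. (1) over the types would give $e(\Pi_+)\le E[\widehat{FDR}]\le\lambda e(\Pi_-)$, a contradiction.

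Theorem 2 shows that an existing formula has the best possible factor. For $r=1$, Navarro and Vázquez (2009) count a spectrum twice if $Z_{i1}>W_i\ge t$ and once if $Z_{i1}\ge t>W_i$. They divide the total by $N_{tar}$, which we read as $\max\{N_{tar},1\}$. The conditional mean of this count is $2u_i-u_i^2$ if $X_i\ge t$, and $u_i^2+u_i(1-u_i)=u_i$ if $X_i<t$. Using their denominator in place of $1+N_{-i}$ affects only the spectra counted once. These have $X_i<t$, and their terms are multiplied by a factor between 1 and 2. Their estimate is therefore 2-conservative on $\mathcal M(1)$, and no estimate has a smaller factor.

The square in $1+1/r^2$ depends on the independence in (A2). Symmetry between target and decoy scores gives less.

*Proposition 1. Keep (A1), but assume only that $Y_i,Z_{i1},\dots,Z_{ir}$ are exchangeable, almost surely distinct, continuously distributed and independent of $X_i$. For every $n$, a $\lambda$-conservative estimate on this larger model exists if and only if $\lambda\ge1+1/r$.*

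The proof is in Supplementary Information, Section 1.

### 2.3 The number of decoy databases

Theorem 1 concerns expectation only. To account for variance as well, let $\mathcal R(n,r)$ be the infimum, over all estimates, of the largest value of $\{E[(\widehat{FDR}-FDR)^2]\}^{1/2}$ among the instances in $\mathcal M(1)$ with $N_{tar}\ge n/2$ almost surely.

*Theorem 3 (Minimax Error Theorem). Under (A1) and (A2), there are absolute constants $c,C>0$ such that, for all $n\ge2$ and $r\ge1$,*

$$c\left(\frac1{\sqrt n}+\frac1{r^2}+\frac1{r\log n}\right)\le\mathcal R(n,r)\le C\left(\frac1{\sqrt n}+\frac1{r^2}+\frac1{r\log n}\right). \tag{8}$$

*The upper bound is attained by an estimate of the form (3) that is conservative on all of $\mathcal M(1)$.*

Thus, on this class, a worst-case error of order $n^{-1/2}$ is attainable exactly when $r$ is at least of order $\sqrt n/\log n$. The proof is in Supplementary Information, Section 2. It combines the construction behind Theorem 2 with the method of Chebyshev polynomials and moment matching, as used by Wu and Yang (2019) for estimating support size.

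### 2.4 FDR control

A *threshold rule* reports all target identifications whose scores reach a threshold. The threshold may depend on all the data and may be randomized.

*Proposition 2. Assume (A1) and (A2), and let $1<\lambda<1+1/r^2$. For every sufficiently small $\alpha>0$ there is a constant $C=C(\alpha,\lambda,r)$ with the following property. If a threshold rule has FDR at most $\alpha$ on all instances of $n$ spectra, then on some instance the complete target list has FDR at most $\alpha$, but the rule reports at most $n/\lambda+C\sqrt n$ identifications on average.*

Proof. Take the populations of Theorem 2 with $\rho=1$. Their scores are bounded, by construction. Mix both with the same proportion of a bounded type that is always correct. For small $\alpha$ we can arrange that their error rates are $e_+=\lambda\alpha$ and $e_-<\alpha$.

Draw $n$ types independently and add $(n-i)L$ to all scores of spectrum $i$, with $L$ so large that $W_1>\dots>W_n$. The rule reports the first $N_{rep}$ spectra, and $N_{rep}$ has the same distribution under both populations.

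Let $V_j$ count the incorrect identifications among the first $j$. Under $\Pi_+$, Doob's inequality gives $E\max_j|V_j-je_+|\le\sqrt n$. Hence

$$\alpha\ge\frac{E[V_{N_{rep}}]}n\ge\frac{\lambda\alpha E[N_{rep}]-\sqrt n}{n}, \tag{9}$$

so $E[N_{rep}]\le n/\lambda+\sqrt n/(\lambda\alpha)$.

Call an instance drawn from $\Pi_-$ good if its complete list has FDR at most $\alpha$. Good instances exist because $e_-<\alpha$. By Chebyshev's inequality, the others have probability at most $C'/n$, where $C'=1/[4(\alpha-e_-)^2]$. The smallest expected list size $m\le n$ among good instances satisfies $m(1-C'/n)\le E[N_{rep}]$. Thus $m\le E[N_{rep}]+C'$. ■

## 3 VALIDATION BY AN EXPLICIT EXAMPLE

Our conclusions are theoretical, and no mass spectrometry data were analyzed. For $r=1$, the loss of identifiability can be checked by hand if we allow a continuous mixture of types. Let $t=0$ and let $m$ be a positive integer.

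In the first experiment, every $F_i$ is uniform on $(0,1)$, and $X_i$ has distribution function $x^m$ on $(0,1)$. The FDR is $1/(m+1)$. The density of $(W,Z)$ on the unit square is $f(w)=(m+1)w^m$, which can be written as

$$f(w)=\int_0^1f'(a)\,\mathbb 1(w>a,\,z>a)\,da+\int_0^1f'(a)\,\mathbb 1(w>a,\,z<a)\,da. \tag{10}$$

The right side describes a second experiment. With weight $f'(a)(1-a)^2\,da$, a spectrum has no correct match and $F$ is uniform on $(a,1)$. With weight $f'(a)a(1-a)\,da$, the score $X$ is uniform on $(a,1)$ and $F$ is uniform on $(0,a)$. Spectra of the first kind are always incorrect, and those of the second kind are always correct. The FDR is therefore

$$\int_0^1f'(a)(1-a)^2\,da=\frac2{m+2}.$$

For $m=99$, the two experiments have FDRs of 1% and 1.98%, and their data have the same distribution. In particular, the second experiment looks perfectly calibrated. Any estimate that is consistent for calibrated scores converges to 1% on it.

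Table 1 shows the effect of additional decoy databases.

**Table 1.** Optimal factors, and the weights obtained from Eq. (7).

| $r$ | $\lambda^*(r,1)$ | $g(0),\dots,g(r)$ for $\rho=1$ | $\lambda^*(r,1/2)$ |
|---|---|---|---|
| 1 | 2 | 0, 2 | 4/3 |
| 2 | 5/4 | 0, 1/2, 5/2 | 33/32 |
| 3 | 10/9 | 0, 10/27, 16/27, 82/27 | 260/259 |

## 4 DISCUSSION

Under (A1) and (A2), we have determined how far the estimation theorem of He et al. extends to the separate TDS. Conservative estimation remains possible, but its worst-case price is a factor of 2 with one decoy database, $5/4$ with two and $10/9$ with three. More spectra do not reduce this price. The concatenated TDS avoids it by reporting a different list.

The obstruction differs from the familiar non-identifiability of the null proportion in a two-group mixture (Genovese and Wasserman, 2004), which persists when the null distribution is known. If the $F_i$ were known here, the weight $-\log F_i(\max\{W_i,t\})$ would give an unbiased estimate, since $P(w)=-\log(1-w)$ yields $Q(u)=u$ in Eq. (4). The loss arises because finitely many decoys supply only polynomials $P$.

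Our lower bounds are worst-case statements. The general construction uses very irregular score distributions, and parametric assumptions on the $F_i$ may restore identifiability. Our upper bounds assume independent spectra and a threshold fixed in advance, so they do not by themselves give FDR control. We have not determined whether the constant in Proposition 2 is sharp.

---

# *Supplementary Information*

## Section 1 | Proofs of Theorem 2 and Proposition 1

We first show that a lower bound for the ranks of the scores transfers to the scores themselves. We then solve the problem for ranks. Total variation distance is denoted by $d_{TV}$, and $x^\pm=\max\{\pm x,0\}$.

### Modeling

#### ➢ Cell types

By translation, assume $t=0$. Define the cells $I_0=(-1,0)$ and $I_a=(a,a+1)$ for $a=1,2,\dots$.

A *cell type* $\theta=(b,p)$ consists of an integer $b\ge1$ and a finitely supported probability vector $p=(p_0,p_1,\dots)$ with $p_0\ge1-\rho$ and $p_b=0$. The score $X$ is uniform on $I_b$, and $F$ is the mixture of the uniform distributions on the $I_a$ with weights $p_a$. Every cell type satisfies $1-F(0)\le\rho$ and $W>0$.

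Let $P_\theta$ be the distribution of the observation $O=(W,Z_1,\dots,Z_r)$. On the linear span of the $P_\theta$, define the seminorm

$$\|\mu\|=\inf\Big\{\sum|c_\theta| : \mu=\sum c_\theta P_\theta\text{, a finite sum}\Big\}.$$

We use two families of auxiliary distributions. In both, each score is drawn independently and uniformly from the cell assigned to it.

- For $b\ge1$ with $b\notin\{a_0,\dots,a_r\}$, let $S(b;a_0,\dots,a_r)$ be the distribution of $O$ when $X$ has cell $b$ and the cells $a_0,\dots,a_r$ are assigned to $Y,Z_1,\dots,Z_r$ in uniformly random order.
- When $b\ge1$ and the nonzero numbers among $b,a_1,\dots,a_r$ are distinct, let $G(b;a_1,\dots,a_r)$ be the distribution in which $W$ has cell $b$ and the cells $a_1,\dots,a_r$ are assigned to the decoys in uniformly random order.

#### ➢ Rank distributions

Let $U_0,\dots,U_r$ be independent and uniform on $(0,1)$. For $u\in[0,\rho]$, let $\pi_u$ be the joint distribution of

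$$J=\#\{l\ge1:U_l<\min\{u,U_0\}\},\qquad K=\#\{l\ge1:U_l<\rho\}.$$

Conditioning on $U_0$ gives, for $0\le j\le k\le r$,

$$\pi_u(j,k)=(1-u)\beta(u)+\int_0^u\beta(w)\,dw,\qquad \beta(w)=\frac{r!\,w^j(\rho-w)^{k-j}(1-\rho)^{r-k}}{j!\,(k-j)!\,(r-k)!}. \tag{S1}$$

Thus $\pi_u(j,k)$ agrees on $[0,\rho]$ with a polynomial of degree at most $r+1$ whose derivative vanishes at 1. For a probability measure $\nu$ on $[0,\rho]$, write $\pi_\nu=\int\pi_u\,d\nu(u)$.

### Proof of Theorem 2

The proof uses three lemmas. The first is a published result.

#### ➢ Lemma 1

*Lemma 1 (Gravin, et al., 2023, Lemma 2.4 of the arXiv version). For every $m\ge1$ and $\epsilon>0$, there is a random sequence of positive integers $B_1>\dots>B_m$, taking finitely many values, with the following property. For any two index sets $I,I'$ of equal size, the distributions of $B_I=\{B_i:i\in I\}$ and $B_{I'}$ are within $\epsilon$ in total variation.*

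Lemma 1 hides ranks only approximately. The next lemma lets us cancel the remaining discrepancy exactly.

#### ➢ Lemma 2

*Lemma 2. All the distributions $S$ and $G$ lie in the span of the $P_\theta$. Their seminorms are bounded by a constant $C$ that depends only on $r$ and $\rho$.*

*Proof of Lemma 2.* For every cell type,

$$P_{(b,p)}=\sum_{a_0,\dots,a_r}p_{a_0}\cdots p_{a_r}\,S(b;a_0,\dots,a_r). \tag{S2}$$

Fix one distribution $S(b;a_0,\dots,a_r)$, and restrict $p$ to be supported on $\{0,a_0,\dots,a_r\}$. The right side of Eq. (S2) is then a homogeneous polynomial of degree $r+1$ in at most $r+2$ variables. One of its coefficients is a positive integer multiple of the chosen $S$.

A homogeneous polynomial that vanishes at all probability vectors with $p_0\ge1-\rho$ vanishes identically, because these vectors generate a cone with nonempty interior. Hence each coefficient is a fixed linear combination of the values at finitely many such vectors. The combination depends only on $r$, $\rho$, the number of variables and the monomial, and not on the positions of the cells. This gives $\|S\|\le C_1(r,\rho)$.

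Now consider $G(b;a)$ with $a=(a_1,\dots,a_r)$. Let $z$ be the number of zeros in $a$, and let $a^{(j)}$ be $a$ with $a_j$ replaced by 0. Conditioning on the cell of $Y$ gives

$$(r+1)\,S(b;0,a)=(z+1)\,G(b;a)+\sum_{j:\,a_j>0}G\big(\max\{b,a_j\};a^{(j)}\big). \tag{S3}$$

Each term of the last sum satisfies the distinctness condition and has one fewer nonzero decoy cell. Induction on the number of nonzero decoy cells, which is at most $r$, shows that $G(b;a)$ lies in the span and has uniformly bounded seminorm. ■

#### ➢ Lemma 3

*Lemma 3. Let $\nu_+$ and $\nu_-$ be finitely supported probability measures on $[0,\rho]$, and let $\eta>0$. There are populations $\Pi_\pm$ of cell types such that $|e(\Pi_\pm)-\int u\,d\nu_\pm|<\eta$ and the total variation distance between their distributions of $O$ is at most $d_{TV}(\pi_{\nu_+},\pi_{\nu_-})$.*

*Proof of Lemma 3.* Let $M\ge r$ be an integer. Take $B_1>\dots>B_{2M+1}$ from Lemma 1 with $\epsilon=1/M$.

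Firstly, we define a population $\Pi_u$ for each $u\in[0,\rho]$. Put $m=\lfloor Mu/\rho\rfloor$ and $u_M=m\rho/M$. Draw the sequence $B$ and use the cell type

$$b=B_{2m+1},\qquad p_0=1-\rho,\qquad p_{B_{2j}}=\rho/M\quad(1\le j\le M).$$

The error rate of $\Pi_u$ is $u_M$. Let $\mu_u$ be its distribution of $O$.

Secondly, we approximate $\mu_u$ by a distribution that depends on $u$ only through $\pi_u$. For a set $A$ of $k+1$ positive integers and $0\le j\le k\le r$, let $\Gamma_j(A)$ be the distribution $G$ in which $W$ has the $(j+1)$-th largest cell of $A$, $k$ decoys have the other cells of $A$, and the remaining decoys have cell 0. Define

$$H_{jk}=E\,\Gamma_j(\{B_1,\dots,B_{k+1}\}),\qquad\tilde\mu_u=\sum_{j,k}\pi_u(j,k)H_{jk}.$$

We claim that

$$\|\mu_u-\tilde\mu_u\|\le6Cr^2/M. \tag{S4}$$

To prove this, generate the cells of $Y,Z_1,\dots,Z_r$ from $U_0,\dots,U_r$, independently of $B$. A value in $[(j-1)\rho/M,\,j\rho/M)$ selects cell $B_{2j}$, and a value of at least $\rho$ selects cell 0. Let $\mathcal E$ be the event that two values select the same nonzero cell. It is invariant under permutations of the $U_l$, and $P(\mathcal E)\le r^2/M$. Its contribution to $\mu_u$ is therefore a nonnegative combination of distributions $S$ with total weight at most $r^2/M$. By Lemma 2, this contribution has seminorm at most $Cr^2/M$.

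Outside $\mathcal E$, condition on $U_0$ and on the unordered set $\{U_1,\dots,U_r\}$. The score $W$ and the $K$ decoys above the threshold occupy the cells $B_I$, for an index set $I$ of size $K+1$ that is fixed by the conditioning. Exactly $J_M=\#\{l\ge1:U_l<\min\{u_M,U_0\}\}$ decoys exceed $W$. So the conditional distribution of $O$ is the average of $\Gamma_{J_M}(B_I)$ over $B$. By Lemmas 1 and 2, it is within $2C/M$ of $H_{J_MK}$ in seminorm.

The event $J_M\ne J$ requires some $U_l$ with $l\ge1$ to lie in $[u_M,u)$, so its probability is at most $r/M$. Replacing $H_{J_MK}$ by $H_{JK}$ thus changes the mixture by at most $2Cr/M$. Adding the contribution of $\mathcal E$ to $\tilde\mu_u=E[H_{JK}]$ changes it by at most $Cr^2/M$. The four errors sum to at most $6Cr^2/M$, which proves Eq. (S4).

Thirdly, we cancel the error. Let $\mu_\pm$ and $\tilde\mu_\pm$ be the averages of $\mu_u$ and $\tilde\mu_u$ under $\nu_\pm$. By Eq. (S4), there is a finite representation

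$$(\tilde\mu_+-\tilde\mu_-)-(\mu_+-\mu_-)=\sum c_\theta P_\theta,\qquad\sum|c_\theta|\le13Cr^2/M.$$

The left side has total mass zero, so $\sum c_\theta^+=\sum c_\theta^-$. Call this number $\kappa$, and define

$$\Pi_\pm=\frac1{1+\kappa}\Big(\int\Pi_u\,d\nu_\pm(u)+\sum c_\theta^\pm\,\delta_\theta\Big), \tag{S5}$$

where $\delta_\theta$ is the point mass at $\theta$. The difference between their distributions of $O$ is exactly $(\tilde\mu_+-\tilde\mu_-)/(1+\kappa)$. The measures $\tilde\mu_\pm$ arise from $\pi_{\nu_\pm}$ through the same Markov kernel $H$, which gives the total variation bound. Finally, $\kappa\to0$ and $u_M\to u$ as $M\to\infty$, so a large $M$ gives the required error rates. ■

#### ➢ Proof of Theorem 2

For a polynomial $q$, put $\ell(q)=q(1)+q'(1)$. Take nodes $\rho\ge v_0>\dots>v_r\ge0$ with Lagrange basis $L_0,\dots,L_r$, and put $w_j=\ell(L_j)$. Then

$$\ell(q)=\sum_jw_j\,q(v_j)\qquad\text{whenever }\deg q\le r. \tag{S6}$$

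The numerator $\prod_{i\ne j}(u-v_i)$ of $L_j$ has nonnegative value and derivative at $u=1$. The denominator has sign $(-1)^j$. Hence $(-1)^jw_j\ge0$. Let $\sigma_\pm=\sum_jw_j^\pm$.

First take $v_j=\rho[1+\cos(j\pi/r)]/2$. Apply Eq. (S6) to $q=1$ and to $q(u)=T_r(2u/\rho-1)$, for which $q(v_j)=(-1)^j$. This gives

$$\sigma_+-\sigma_-=1,\qquad\sigma_++\sigma_-=\Lambda.$$

Thus $\sigma_->0$ and $\sigma_+/\sigma_-=\lambda^*(r,\rho)$. Now move $v_r$ from 0 to a small positive value. By continuity, we still have $\sigma_+>\lambda\sigma_->0$.

For a small $c>0$, let $\nu_\pm$ place mass $cw_j^\pm/v_j$ at each $v_j$ and the remaining mass at 0. Their means are $c\sigma_\pm$. Suppose $Q$ has degree at most $r+1$ and $Q'(1)=0$. Writing $Q(u)=Q(0)+uq(u)$, we obtain

$$\int Q\,d\nu_+-\int Q\,d\nu_-=c\sum_jw_jq(v_j)=c\,\ell(q)=c\,Q'(1)=0.$$

By Eq. (S1), $\pi_{\nu_+}=\pi_{\nu_-}$. Lemma 3 with sufficiently small $\eta$ now gives populations with identical distributions of $O$ and $e(\Pi_+)>\lambda e(\Pi_-)>0$. ■

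#### ➢ Remarks

*Remark 1.* Cell types have random correct scores. For nonnegative or bounded estimates, the lower bound also holds when the correct scores are required to be constants. If Eq. (1) holds for all constant $X_i$, averaging over their values gives it for random $X_i$.

### Proof of Proposition 1

Define the harmonic weights

$$h(j)=\sum_{l=0}^{j-1}\frac1{r-l},\qquad 0\le j\le r. \tag{S7}$$

Condition on $X_i$ and on the unordered set $\{Y_i,Z_{i1},\dots,Z_{ir}\}$. Suppose that $q$ of these $r+1$ scores exceed $\max\{X_i,t\}$. With probability $q/(r+1)$, the spectrum is incorrect and passes, and $J_i$ is then uniform on $\{0,\dots,q-1\}$. Otherwise $J_i=q$. So the conditional mean of $h(J_i)$ is

$$\frac{\sum_{j<q}h(j)+(r+1-q)h(q)}{r+1}=\frac{\min\{q,r\}}{r+1},$$

where the term containing $h(q)$ is absent if $q=r+1$. The equality holds because the numerator starts at 0, increases by $(r-q)[h(q+1)-h(q)]=1$ from $q$ to $q+1$ when $q<r$, and is unchanged from $r$ to $r+1$.

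Take $g=(1+1/r)h$. Its conditional mean is $\min\{q,r\}/r$, which lies between $q/(r+1)$ and $(1+1/r)q/(r+1)$. The leave-one-out argument of Eq. (6) gives the upper bound.

For the lower bound, take $t=0$, an integer $L\ge1$, and distinct cells $a=(a_1,\dots,a_r)$ above $L+1$. For $1\le i<j\le L+1$, let $A_{ij}=S(j;i,a)$. This is the distribution of $O$ for an exchangeable type with error rate $r/(r+1)$. Let $A_i$ be the distribution obtained by setting $X=-\infty$ instead, so that the error rate is 1. The two differ only when $Y$ receives cell $i$, and therefore

$$A_{ij}-A_i=\frac{G(j;a)-G(i;a)}{r+1}.$$

Summing over consecutive pairs gives

$$\sum_{i=1}^LA_{i,i+1}+A_1=\sum_{i=1}^LA_i+A_{1,L+1}.$$

After division by $L+1$, the two sides describe populations with the same distribution of $O$, in which every spectrum passes. The ratio of their error rates is

$$\frac{L+r/(r+1)}{Lr/(r+1)+1},$$

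which tends to $1+1/r$ as $L\to\infty$. The averaging argument that follows Theorem 2 completes the proof. ■

## Section 2 | Proof of Theorem 3

In this section $\rho=1$, $\bar r=r+1$ and $s=1-u$. Logarithms are natural, and $\|\cdot\|_2$ denotes the root mean square of a random variable.

### The upper bound

#### ➢ Lemma 4

*Lemma 4. For every odd $k$ with $1\le k\le\bar r/2$, there are weights $g$ whose polynomial $Q$ in Eq. (4) satisfies $0\le Q(u)-u\le4/(k\bar r)$ on $[0,1]$, and for which $\|g(J_i)\|_2\le3+4^{k+1}\sqrt{k/\bar r}$ under every type.*

*Proof of Lemma 4.* Put $\delta=2k/(\bar r-k)$ and $Q(u)=u+D(u)$, where

$$D(u)=\frac{\delta}{2k^2}\,u^{\bar r-k}\,[1-T_k(1-2s/\delta)].$$

The degree is at most $\bar r$. Since $T_k(1)=1$ and $T_k'(1)=k^2$, we have $D'(1)=-1$. So $Q'(1)=0$, and $Q$ comes from a unique $g$.

Firstly, we bound $D$. Since $k$ is odd, $T_k\le1$ on $(-\infty,1]$, so $D\ge0$ on $[0,1]$. If $s\le\delta$, then $|T_k(1-2s/\delta)|\le1$. If $v=s/\delta>1$, the bound $|T_k(y)|\le(2|y|)^k$ for $|y|\ge1$ gives

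$$u^{\bar r-k}\,|T_k(1-2v)|\le(4ve^{-2v})^k\le1.$$

In both cases $D(u)\le\delta/k^2\le4/(k\bar r)$.

Secondly, we bound the coefficients in $D(u)=\sum_jD_j\binom{\bar r}ju^js^{\bar r-j}$. For $0\le a\le k$,

$$u^{\bar r-k}s^a=\sum_{l=a}^k\binom{k-a}{l-a}u^{\bar r-l}s^l,\qquad\frac{\binom{k-a}{l-a}}{\binom{\bar r}l}\le\frac{\binom kl}{\binom{\bar r}l}\le\Big(\frac k{\bar r}\Big)^a.$$

Hence $D_j=0$ for $j<\bar r-k$. The polynomial $T_k(1+y)$ has nonnegative coefficients in $y$, because its leading coefficient is positive and all its roots are negative. Expanding $1-T_k(1-2s/\delta)$ in powers of $s$ therefore gives

$$|D_j|\le\frac\delta{2k^2}\,T_k\Big(1+\frac{2k}{\bar r\delta}\Big)\le\frac\delta{2k^2}\,T_k(2)\le\frac{2\cdot4^k}{k\bar r}. \tag{S8}$$

Thirdly, we bound $g$. In Eq. (5), compare the coefficients of $\binom rju^js^{r-j}$. This gives $g(0)=0$ and

$$g(j+1)-g(j)=\frac{1+\bar r(D_{j+1}-D_j)}{r-j},\qquad0\le j<r.$$

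At most $k$ of these increments differ from those of the weights $h$ in Eq. (S7). By Eq. (S8),

$$|g(j)-h(j)|\le4^{k+1}\,\mathbb 1(j\ge\bar r-k).$$

The count $J_i$ is at most the number of decoys exceeding $Y_i$, which is uniform on $\{0,\dots,r\}$. Thus $P(J_i\ge\bar r-k)\le k/\bar r$. Moreover, $h$ is nonnegative and increasing, and $h(j)\le2\log[\bar r/(\bar r-j)]$ because $1/m\le2\log(1+1/m)$ for $m\ge1$. Hence $E[h(J_i)^2]\le4\int_0^1\log^2x\,dx=8$. The triangle inequality finishes the proof. ■

#### ➢ Proof of the upper bound

Use the weights of Lemma 4, and let $\sigma$ be its bound on $\|g(J_i)\|_2$. The estimate is conservative on $\mathcal M(1)$ by Eq. (6).

Now suppose $N_{tar}\ge n/2$ almost surely. Put $\tau=E[N_{tar}]$, $y_i=1/(1+N_{-i})$ and $g_i=g(J_i)$. Both $\tau$ and $1+N_{-i}$ are at least $n/2$, and $\|1+N_{-i}-\tau\|_2\le1+\sqrt n/2$. Therefore $\|y_i-1/\tau\|_2\le6n^{-3/2}$. By Eq. (6),

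$$\widehat{FDR}_g-FDR=\sum_ig_i\Big(y_i-\frac1\tau\Big)+\frac1\tau\sum_i(g_i-Eg_i)+\frac1\tau\sum_i(Eg_i-Eu_i)+\sum_iE[u_i]\Big(\frac1\tau-Ey_i\Big).$$

The variables $g_i$ are mutually independent, and $g_i$ is independent of $y_i$. Bounding the four sums in order gives

$$\|\widehat{FDR}_g-FDR\|_2\le\frac{6\sigma}{\sqrt n}+\frac{2\sigma}{\sqrt n}+\frac8{k\bar r}+\frac6{\sqrt n}. \tag{S9}$$

Let $x=\max\{1,\min\{\bar r/2,(\log n)/9\}\}$, and let $k$ be the largest odd integer not exceeding $x$. Then $k4^k\le8^k\le8n^{1/4}$, and so

$$4^k\sqrt{\frac k{\bar rn}}\le\frac{8}{n^{1/4}\sqrt{k\bar r}}\le4\Big(\frac1{\sqrt n}+\frac1{k\bar r}\Big).$$

The right side of Eq. (S9) is thus at most an absolute constant times $n^{-1/2}+1/(k\bar r)$. Since $k\ge x/3$, the upper bound in Eq. (8) follows. ■

### The lower bound

#### ➢ Lemma 5

*Lemma 5. Let $n\ge2$ and $k=\min\{\bar r,\lceil\log n\rceil\}$. There are finitely supported probability measures $\nu_\pm$ on $[0,1]$ whose means differ by $1/(24k\bar r)$ and which satisfy $d_{TV}(\pi_{\nu_+},\pi_{\nu_-})\le1/(2n)$.*

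*Proof of Lemma 5.* Put $\delta=k/(24\bar r)$ and $s_j=\delta[1-\cos(j\pi/k)]/2$ for $0\le j\le k$. Let $w_j$ be the derivative at 0 of the $j$-th Lagrange polynomial for these nodes. Then $\sum_jw_jq(s_j)=q'(0)$ whenever $\deg q\le k$.

The numerator of that Lagrange polynomial has $k$ nonnegative roots, so its derivative at 0 has sign $(-1)^{k-1}$. The denominator has sign $(-1)^{k-j}$. Hence $(-1)^{j+1}w_j\ge0$. Taking $q=1$ and $q(s)=-T_k(1-2s/\delta)$ gives $\sum w_j=0$ and $\sum|w_j|=2k^2/\delta$.

Let $\nu_\pm$ place mass $(\delta/k^2)w_j^\pm$ at $u=1-s_j$. These are probability measures. The differences $m_a=\int s^a\,d(\nu_+-\nu_-)$ satisfy

$$m_1=\frac\delta{k^2}=\frac1{24k\bar r},\qquad m_a=0\ \text{ for }a=0\text{ and }2\le a\le k,\qquad|m_a|\le\delta^a\ \text{ for }a>k.$$

Expand $\pi_u=\sum_{a=0}^{\bar r}\gamma_as^a$ with vector coefficients $\gamma_a$. By Eq. (S1), $\gamma_1=0$. The number of $U_0,\dots,U_r$ that exceed $u$ is binomial with parameters $\bar r$ and $s$. Given this number, the distribution of $J$ does not depend on $u$, as in the proof of Proposition 1, and $K=r$. Expanding the binomial probabilities gives

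$$\|\gamma_a\|_{\ell^1}\le\sum_{l=0}^a\binom{\bar r}l\binom{\bar r-l}{a-l}=2^a\binom{\bar r}a\le\Big(\frac{2e\bar r}a\Big)^a.$$

Therefore

$$d_{TV}(\pi_{\nu_+},\pi_{\nu_-})\le\frac12\sum_{k<a\le\bar r}\Big(\frac{2e\bar r\delta}a\Big)^a\le\frac12\sum_{k<a\le\bar r}4^{-a}.$$

If $k=\bar r$, the sum is empty. Otherwise $k\ge\log n$, and the bound is at most $4^{-k}/6\le1/(2n)$. ■

#### ➢ Proof of the lower bound

Let an estimate have worst-case root mean squared error $R$ on the class in Theorem 3.

First let every $F_i$ be uniform on $(t+1,t+2)$, and let $X_i$ equal $-\infty$ with probability $p$ and $t+3$ otherwise. The FDR is $p$, and the data amount to $n$ Bernoulli($p$) variables together with independent noise. The minimax root mean squared error for this problem is $1/[2(\sqrt n+1)]$ (Hodges and Lehmann, 1950). Hence

$$R\ge\frac1{4\sqrt n}. \tag{S10}$$

Next apply Lemma 3 to the measures of Lemma 5. We obtain populations whose error rates differ by $\Delta\ge1/(25k\bar r)$. For $n$ independently drawn spectra, their data distributions are within $1/2$ in total variation. Every drawn instance has $N_{tar}=n$. Its FDR is an average of $n$ independent variables in $[0,1]$ with mean $e(\Pi_\pm)$. So, under the respective populations,

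$$\|\widehat{FDR}-e(\Pi_\pm)\|_2\le R+\frac1{2\sqrt n}\le3R.$$

The two events $|\widehat{FDR}-e(\Pi_\pm)|<\Delta/2$ are disjoint. By the total variation bound, at least one of them fails with probability at least $1/4$ under its own population. Thus $3R\ge\Delta/4$, and

$$R\ge\frac1{300\,\bar r\,\min\{\bar r,\lceil\log n\rceil\}}. \tag{S11}$$

Eq. (S10) and Eq. (S11) together give the lower bound in Eq. (8). ■
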